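# Water-Filling Shortlists: The Limits of Oracle-Free Generative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model proposes $N$ independent candidates, and $n$ historical measurements are available under covariate shift. ConfHit showed how to return a shortlist or abstain, without new measurements, so that a list with no hit is returned with probability at most $\alpha$. We study how short such a list can be.

First, we give a water-filling formula $C$ for the largest value of $\log(1/\alpha)$ that can be certified at a given list size. Under a boundedness condition it is accurate to $O(\sqrt C)$, and the converse covers procedures tailored to the true distributions. The lists that attain it, with the prescribed expected size, are prefixes of one randomized ranking.

Second, we construct a procedure that is given only two model classes of pseudo-dimension at most $d$, one for the hit probability and one for the density ratio. Its error is at most $\alpha$ in finite samples if either class is correct. If both are correct, then with high probability its list is no longer than that of any given distribution-free competitor run on the same data at a level smaller by a factor $(n+N)^{O(d)}$. A factor $(n+N)^{\Omega(d)}$ is unavoidable. At a fixed level, $O(d\log(n+N))$ times more data suffice to match any competitor that has a slightly smaller level and rarely abstains.

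## 1 Introduction

Testing a generated molecule is expensive, so a laboratory wants a short list that is unlikely to consist only of failures. Laghuvarapu, Jin and Sun (2026) showed that historical data can support this guarantee without an experimental oracle. Their method, ConfHit, applies density-ratio-weighted permutation tests to prefixes of the generated sequence.

Their aims include producing compact lists and recognizing when no guarantee is possible. Their theorems, however, concern only the error rate. When ConfHit abstains or returns a long list, one cannot tell whether the data or the method is responsible. We therefore ask:

> *What is the smallest shortlist that historical data can certify, and can one procedure find it without knowing the distributions?*

The answer rests on a ranking. Let $\eta$ be the hit probability and $w$ the density ratio. Order the candidates by

$$
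\frac{\eta(X_j)}{1+(N/n)\,w(X_j)\,U_j},\qquad U_j\overset{\text{iid}}{\sim}\mathrm{Unif}(0,1).
$$

The numerator favors likely hits. The denominator spreads the list over regions where there is enough historical evidence to certify it. Our contributions are as follows.

- **The limit.** We compute the confidence that prefixes of this ranking can certify. Under a boundedness condition, no distribution-free rule improves on it beyond second-order terms, however it selects candidates (Theorem 1).
- **Validity without known weights.** We give a procedure whose error is at most $\alpha$, with no estimation remainder, when either $\eta$ or $w$ belongs to a specified class of finite pseudo-dimension (Theorem 2).
- **Near-optimality on each instance.** When both classes are correct, this procedure matches competitors designed for the true instance, at an explicit cost in either level or sample size (Theorem 3). This is our main result. It needs no bound on the weights and no margin or smoothness condition.
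- **The cost of adaptation.** The cost in $\log(1/\alpha)$ has the right worst-case order. Ignorance of either $w$ or $\eta$ alone can force it (Theorem 4).

**Related Work.** Quach et al. (2024) obtain at-least-one-success guarantees from oracle-labeled generations. ConfHit replaces the oracle by weighted exchangeability (Tibshirani et al., 2019). Its error bound acquires a remainder when the weights are estimated. Lee et al. (2024) give valid inference for functions of a test batch, and Choi (2026) certifies individual designs with known weights.

Optimality results exist for other targets. Wang et al. (2022) construct near-optimal threshold shortlists for an expected number of hits, assuming a monotone classifier and no shift. Li (2026) studies optimal prediction sets under shift. Liu et al. (2026) bound the sample complexity of certifying selective risk, with an estimated-weight guarantee for stratified shifts. Yang et al. (2024) give asymptotically doubly robust prediction sets. To our knowledge, the best achievable guarantee for ConfHit's design problem has not been characterized.

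Several of our tools are established. Our basic likelihood ratio is a version of the e-values of Turner et al. (2024) and Grünwald et al. (2024), with the shortlisted labels set to zero. The latter paper identifies conditional mutual information as the optimal growth rate for a fixed testing problem. Maximizing the denominator over a model follows universal inference (Wasserman et al., 2020). Water-filling and change-of-measure converses come from information theory (Cover and Thomas, 2006), and randomized priorities are used in sampling (Duffield et al., 2007). The new step is to find one least favorable hit probability that both certifies our list and limits every adaptively chosen list of the same size.

## 2 Problem Formulation

**Data and distributions.** An *instance* $(P,Q,\eta)$ consists of feature distributions $P,Q$, with $w=dQ/dP\in(0,\infty)$, and a function $\eta:\mathcal X\to[0,1]$. Put

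$$m=n+N,\qquad J=\{n+1,\dots,m\},\qquad \rho=Nw/n .$$

The calibration features $X_1,\dots,X_n\sim P$ and the candidates $X_j\sim Q$, $j\in J$, are independent. Given the features, the labels are independent with $Y_i\sim\mathrm{Bernoulli}(\eta(X_i))$. Deterministic labels are included. Only the calibration labels are observed.

**Guarantees.** A *rule* maps the observations and independent randomness to a set $S\subseteq J$. The empty set means abstention. With $H(S)=\sum_{j\in S}Y_j$, the *error* of a rule is

$$\mathbb P\big(S\ne\varnothing,\ H(S)=0\big).$$

This is the design criterion of ConfHit.

An *$\alpha$-competitor* for $(P,Q)$ is a rule whose error is at most $\alpha$ under $(P,Q,h)$ for every $h:\mathcal X\to[0,1]$. It may be designed with full knowledge of $P$, $Q$ and the true $\eta$. ConfHit with exact weights and any conformity score is an example.

For $t\in(0,1]$, write

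$$
L(h)=\prod_{i\le n}h(X_i)^{Y_i}\{1-h(X_i)\}^{1-Y_i},\qquad
L_t(h,S)=L(h)\prod_{j\in S}\{1-t\,h(X_j)\}.
$$

Thus $L_1(h,S)$ is the likelihood of the calibration labels together with the failure of all of $S$. We use natural logarithms, set $0^0=1$, and denote binary entropy by $\operatorname{Ent}$.

## 3 Method

### 3.1 Certification: the water-filling limit

Let $\mu:\mathcal X\to[0,1]$ and $v:\mathcal X\to(0,\infty)$ be working versions of $\eta$ and $\rho$. Give candidate $j$ the *priority*

$$\pi_j=\frac{\mu(X_j)}{1+v(X_j)U_j}.$$

For a level $\tau\in(0,1)$, define

$$
u_\tau=\min\{v,(\mu/\tau-1)_+\},\qquad g_\tau=\frac{u_\tau}{v},\qquad h_\tau=\frac{\mu}{1+u_\tau},
$$

$$
S_\tau=\{j:\pi_j\ge\tau\}=\{j:U_j\le g_\tau(X_j)\}.
$$

The value $h_\tau(x)$ is the point of $[\mu(x)/(1+v(x)),\,\mu(x)]$ nearest to $\tau$. In particular, $h_\tau$ is nondecreasing in $\tau$, and

$$
h_\tau>\tau\ \Rightarrow\ g_\tau=1,\qquad h_\tau<\tau\ \Rightarrow\ g_\tau=0. \tag{1}
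$$

When $(\mu,v)=(\eta,\rho)$, the list has on average $u_\tau(x)$ candidates per calibration point at $x$. If they all failed, the combined hit rate there would fall to $h_\tau(x)$. The allocation lowers every hit rate above $\tau$ to this common level, as far as the supply of candidates permits.

The evidence for the list is

$$\Lambda=\log\{L(\mu)/L_1(h_\tau,S_\tau)\},$$

where the identical factors at points with $u_\tau=0$ are cancelled.

**Theorem 1 (The limit of certification).** Take $(\mu,v)=(\eta,\rho)$, fix $\tau$, and put

$$
k=n\,\mathbb E_P u_\tau,\qquad
C=n\,\mathbb E_P\big[(1+u_\tau)\operatorname{Ent}(h_\tau)-\operatorname{Ent}(\eta)\big].
$$

Suppose that, for some $\beta\ge1$, we have $1+u_\tau\le e^\beta$ and $h_\tau\le1-e^{-\beta}$ wherever $u_\tau>0$. Let $\Delta>0$.

**(a)** The rule that returns $S_\tau$ when $\Lambda\ge\log(1/\alpha)$, and otherwise abstains, is an $\alpha$-competitor. The size of $S_\tau$ is binomial with mean $k$. If $\log(1/\alpha)\le C-\Delta$, the rule returns $S_\tau$ with probability at least $1-3\beta C/\Delta^2$.

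**(b)** If $\log(1/\alpha)\ge C+2\Delta$, every $\alpha$-competitor $S'$ satisfies

$$\mathbb P(1\le|S'|\le k)\le 3\beta C/\Delta^2+e^{-\Delta}.$$

The proof is in Appendix A.2. As $\tau$ varies, $k$ takes every value in $(0,NQ(\eta>0))$. A finite $\beta$ exists, for example, whenever $w$ is bounded away from zero. When $C\gg\beta$, certification changes from possible to impossible within a window of order $\sqrt{\beta C}$ around $C$.

The generator enters only through the cap $u_\tau\le\rho$. Once that cap is inactive, neither more candidates nor a better generator increases $C$ at the given size.

**Remark.** The validity in (a) holds for any fixed predictor $\mu$ in place of $\eta$. With known weights, this gives a certificate computable in linear time, without permutations.

### 3.2 Design: one procedure for unknown distributions

Let $\mathcal F$ be a class of hit probabilities and $\mathcal W$ a class of positive functions. Assume that both have pseudo-dimension at most $d\ge1$. This means that the sets $\{(x,z):f(x)\ge z\}$, with $f$ ranging over either class, have VC dimension at most $d$. Logistic models and exponential tilts in $d$ fixed features are examples. We make the usual measurability assumptions, which hold for countable classes.

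**Rounding.** Put $M=6m$ and $r(z)=(\lfloor Mz\rfloor+1)/(M+2)$. Let $\bar{\mathcal F}=\{r\circ f:f\in\mathcal F\}$. Let $\bar{\mathcal V}$ consist of the functions

$$\frac{r(e)}{1-r(e)},\qquad e=\frac{Nw'}{n+Nw'},\quad w'\in\mathcal W.$$

Write $\bar\eta$ and $\bar\rho$ for the functions obtained in this way from the true $\eta$ and $w$.

Each rounded value is determined by at most $M$ threshold comparisons. By Sauer's lemma (Sauer, 1972), a class of VC dimension at most $d$ has at most $(s+1)^d$ patterns on $s$ points. Each rounded class therefore has at most $\Pi=(mM+1)^d$ restrictions to the $m$ observed features. We identify functions with the same restriction and set

$$K=2m^2(m+1)(M+2)\Pi^2\le m^{19d}.$$

**Algorithm 1.** An *entry* is a tuple $(\mu,v,j,t)\in\bar{\mathcal F}\times\bar{\mathcal V}\times J\times\{1/m,2/m,\dots,1\}$. For each entry, do the following.

1. Compute the priorities from $(\mu,v)$, using the same uniforms for all entries. Set $\tau=\pi_j$, $S=S_\tau$ and $g=g_\tau$.
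2. Let $\psi_t(\mu,u)$ be the maximizer over $h\in(0,1)$ of $\mu\log h+(1-\mu)\log(1-h)+u\log(1-th)$, applied pointwise. Compute
$$
p=\max_{h\in\mathcal H}\frac{L_t(h,S)}{L(\mu)},\qquad
\mathcal H=\bar{\mathcal F}\cup\{\psi_t(\mu,v'g):v'\in\bar{\mathcal V}\}.
$$
3. Let $B$ be the least integer in $\{0,\dots,|S|\}$ with $(1-t)^B\le mKp/\alpha$. If there is none, set $B=|S|$.
4. Declare a size $k\in\{1,\dots,|S|\}$ *certified* if
$$\binom{|S|-B}{k}\Big/\binom{|S|}{k}\le\alpha(1-1/m).$$

Choose an entry with the smallest certified size $k$, and return a uniformly random $k$-subset $\hat S$ of its set $S$. Abstain if no size is certified.

The number $B$ is a lower confidence bound on $H(S)$. The choice $t=1$ certifies one hit, as in Theorem 1. A small $t$ certifies many hits in a longer prefix, which can then be subsampled.

**Theorem 2 (Validity).** If $\eta\in\mathcal F$ or $w\in\mathcal W$, then Algorithm 1 has error at most $\alpha$, for all $n,N\ge1$ and $\alpha\in(0,1)$.

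**Theorem 3 (Near-optimality on each instance).** Suppose that $\eta\in\mathcal F$ and $w\in\mathcal W$.

**(a) Same data.** Let $\delta\in(0,1)$, and let $S'$ be any $(\delta^2\alpha/K^3)$-competitor, run on the same data as Algorithm 1. With probability at least $1-\delta$,

$$S'\ne\varnothing\quad\Longrightarrow\quad 1\le|\hat S|\le|S'|.$$

**(b) Nearly the same level.** Let $0<\varepsilon\le1/10$, and let $k$ be a positive integer. Suppose that some $(1-6\varepsilon)\alpha$-competitor with sample sizes $(n_0,N_0)$ satisfies $\mathbb P(1\le|S'|\le k)\ge1-\varepsilon$. If

$$(n,N)=(Rn_0,RN_0),\qquad R\ge\frac{1000\,d\log m}{\varepsilon^3\alpha^2},$$

then $\mathbb P(1\le|\hat S|\le k)\ge1-\varepsilon$.

The proofs are in Appendices A.3 and A.4. Part (a) compares the realized lists, at an additive cost of $O(d\log m+\log(1/\delta))$ in $\log(1/\alpha)$. It is most informative at high confidence. Part (b) covers fixed levels such as $\alpha=0.1$, with no increase in list size.

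### 3.3 The cost of unknown distributions

The next result shows that no procedure with the validity of Theorem 2 can improve the factor $K^3=m^{O(d)}$ in Theorem 3(a) to $m^{o(d)}$. Its proof is in Appendix A.5.

**Theorem 4 (Lower bounds).**

**(a) Unknown weights.** Let $n=d<N$ and $\varepsilon>0$. There are a singleton $\mathcal F$, a class $\mathcal W$ of pseudo-dimension at most $d+1$, and an instance with both classes correct, such that:

- Some $(d/N)^d$-competitor always returns a nonempty list on this instance.
- Every rule with error at most $\alpha$ whenever $w\in\mathcal W$ does so with probability at most $\alpha+\varepsilon$.

**(b) Unknown hit probability.** Let $d\ge160$ be divisible by four, and let $q$ be a sufficiently large prime. Put $n=dq/2$, $k=dq$ and $N=2dq^2$. There are $P=Q$ and a class $\mathcal F$ of pseudo-dimension at most $d$ such that:

- For each $\eta\in\mathcal F$, some $q^{-d/4}$-competitor returns $k$ candidates with probability at least $0.9$.
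- Every $e^{-4d}$-competitor has $\mathbb P(1\le|S|\le k)\le0.1$ for some $\eta\in\mathcal F$.

## 4 Examples

**Uninformative features.** Let $P=Q$ and $\eta\equiv1/2$. The candidate labels are independent of all observations, so ConfHit's full-batch p-value has its null distribution. ConfHit therefore returns a list with probability at most $\alpha$, for all sample sizes.

In contrast, return the first $k$ candidates whenever at least 40% of the calibration labels are hits. By Hoeffding's inequality, this rule has error at most $0.7^k+e^{-n/50}$ under every hit probability. It abstains here with probability at most $e^{-n/50}$, so $O(\log(1/\alpha))$ observations and candidates suffice. The gap arises because ConfHit's test is valid conditionally on the candidate labels, which the design criterion does not require.

**Generation order.** Let $P=Q$, $\eta=\mathbf 1_\Gamma$ and $P(\Gamma)=a$. An $\alpha$-competitor restricted to prefixes of the generated sequence has $\mathbb P(1\le|S|\le k)\le\alpha+ka$. It thus needs lists of order $1/a$. For $k<Na$, the water-filling formula instead gives

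$$C=(na+k)\operatorname{Ent}\!\Big(\frac{k}{na+k}\Big),$$

which depends on $a$ only through the expected number $na$ of historical hits.

**Ranking by hit probability.** Suppose that the most promising candidates lie in a region $\Gamma$ with $nP(\Gamma)\ll1$. An $\alpha$-competitor that selects only from $\Gamma$ returns a list with probability at most $\alpha+nP(\Gamma)$. To see this, set the hit probability to zero on $\Gamma$. So even exact knowledge of $\eta$ does not make ranking by $\eta$ optimal. The set $S_\tau$ contains at most $nP(\Gamma)/\tau$ such candidates in expectation.

## 5 Conclusion

The size of an oracle-free shortlist is governed by a water-filling allocation, which a single randomized ranking implements. When the hit probability and density ratio lie in classes of finite pseudo-dimension, one procedure competes with rules tailored to the true instance, at the costs stated in Theorem 3. It remains valid if one class is wrong.

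**Limitations.** Theorem 3 requires both classes to be correct. Algorithm 1 enumerates $m^{O(d)}$ entries, and its constants are large. We have not shown that the sample-size factor in Theorem 3(b) is necessary. The error guarantee is marginal and does not condition on a list being returned. Finally, the candidates must be independent draws from a generator that does not depend on the calibration sample.

## Appendix A. Technical proofs

### A.1 Two lemmas

**Lemma 1.** Let $\mu\in(0,1)$, $u\ge0$, $t\in(0,1]$ and $h=\psi_t(\mu,u)$. For all $y\in[0,1]$,

$$
\frac{\mu y}{h}+\frac{(1-\mu)(1-y)}{1-h}+u\,\frac{1-ty}{1-th}=1+u. \tag{2}
$$

Moreover, $\mu/(1+u)=\psi_1(\mu,u)\le\psi_t(\mu,u)\le\mu$. Identity (2) also holds for $t=\mu=1$, $u>0$ and $h=1/(1+u)$.

*Proof.* The objective defining $\psi_t$ is strictly concave and tends to $-\infty$ at both endpoints. Its maximizer therefore satisfies

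$$\frac\mu h-\frac{1-\mu}{1-h}-\frac{ut}{1-th}=0.$$

This expression is the slope in $y$ of the left side of (2), and that side equals $1+u$ at $y=h$. This proves (2).

The same equation gives $\mu-h=uh\cdot\frac{t(1-h)}{1-th}$. The fraction lies in $(0,1]$ and equals one when $t=1$, which proves the inequalities. The last case follows by substitution. ∎

**Lemma 2.** For every $\alpha$-competitor $S'$ and every fixed $h$, the following holds under $(P,Q,\eta)$:

$$\mathbb E\Big[\mathbf 1\{S'\ne\varnothing\}\,\frac{L_1(h,S')}{L(\eta)}\Big]\le\alpha.$$

*Proof.* Condition on the features and the rule's randomness. The conditional expectation is the sum of $\mathbf 1\{S'\ne\varnothing\}L_1(h,S')$ over calibration label vectors with $L(\eta)>0$. The sum over all label vectors is the conditional error under $(P,Q,h)$. Averaging proves the claim. ∎

### A.2 Proof of Theorem 1

Drop the subscript $\tau$.

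**Validity.** Let the labels follow an arbitrary hit probability $f$. The variable $e^\Lambda\mathbf 1\{H(S)=0\}$ is a product of $m$ independent nonnegative factors. The calibration and candidate factors have respective means

$$
a_0=\mathbb E_P\Big[\frac{\mu f}{h}+\frac{(1-\mu)(1-f)}{1-h}\Big],\qquad
a_1=\mathbb E_Q\Big[1-g+g\,\frac{1-f}{1-h}\Big].
$$

Both integrands are read as one where $u=0$. Since $Ng\,dQ=nu\,dP$, identity (2) with $t=1$ and $y=f$ gives

$$na_0+Na_1=n\,\mathbb E_P(1+u)+N\,\mathbb E_Q(1-g)=m.$$

The arithmetic–geometric mean inequality yields $a_0^na_1^N\le1$. Markov's inequality now bounds the error by $\alpha$. This step did not use $\mu=\eta$.

**Moments.** Now work under $\eta$. Put $\ell=-\log(1-h)$ and $\gamma=-\log(1-\tau)$. Write $\Lambda=\sum_{i\le n}Z_i+\sum_{j\in S}\ell(X_j)$, where $Z_i$ is the log likelihood ratio of the $i$th label. Define also

$$I=\sum_{i\le n}Z_i+\sum_{j\in J}(\ell(X_j)-\gamma)_++\gamma k.$$

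By (1), $(\ell-\gamma)_+=g(\ell-\gamma)$. Since $k=N\,\mathbb E_Qg$,

$$\mathbb EI=\mathbb E\Lambda=n\,\mathbb EZ_1+n\,\mathbb E_P[u\ell]=C.$$

The last equality uses $\eta=(1+u)h$ and $1-\eta+u=(1+u)(1-h)$.

For $z\le\beta$ we have $z^2\le(2+\beta)(e^{-z}-1+z)$. For $z\le0$ this follows from Taylor's formula. For $z\ge0$ it follows from $e^{-z}\ge(2-z)/(2+z)$. Since $Z_1\le\log(1+u)\le\beta$ and $\mathbb Ee^{-Z_1}\le1$, we obtain $\mathbb EZ_1^2\le3\beta\,\mathbb EZ_1$.

Each candidate contributes a term in $[0,\beta]$ to either sum, with mean at most $\mathbb E_Q[g\ell]$. Hence both $\Lambda$ and $I$ have variance at most $3\beta C$. Chebyshev's inequality completes (a).

**Converse.** Every set $S'$ with $|S'|\le k$ satisfies $L_1(h,S')/L(\eta)\ge e^{-I}$. Lemma 2 therefore gives

$$\mathbb P(1\le|S'|\le k,\ I\le C+\Delta)\le\alpha e^{C+\Delta}\le e^{-\Delta}.$$

Adding $\mathbb P(I>C+\Delta)\le3\beta C/\Delta^2$ proves (b). ∎

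### A.3 Uniform bounds and proof of Theorem 2

Put $c=1+2/M$, so that $c^{2m}\le e^{2/3}<2$. The definition of $r$ gives

$$
z\le c\,r(z),\qquad 1-z\le c\{1-r(z)\},\qquad |r(z)-z|\le\frac2M,\qquad
\bar\rho\le\rho+\frac{1+\rho}{M}. \tag{3}
$$

Consequently, the joint law of at most $2m$ independent Bernoulli variables is at most twice their joint law with rounded parameters.

**Lemma 3.** Let $z>0$.

**(a)** If $\eta\in\mathcal F$ or $w\in\mathcal W$, then with probability at least $1-K/z$ every entry satisfies $(1-t)^{H(S)}\le zp$.

**(b)** If both hold, then with probability at least $1-2K/z$ every entry with $(\mu,v)=(\bar\eta,\bar\rho)$ satisfies

$$
p\le z\,\frac{L_t(h^*,S)}{L(\bar\eta)},\qquad L(h^*)\le zL(\bar\eta),\qquad\text{where }h^*=\psi_t(\bar\eta,\bar\rho g).
$$

*Proof.* **Step 1: bounds conditional on the lists.** Suppose that $\eta\in\mathcal F$, and condition on all features and uniforms. There are at most $\Pi^2m^2$ entries, and their sets $S$ are now fixed. If the labels have parameters $\bar\eta$, then

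$$(1-t)^{H(S)}L(\mu)/L_t(\bar\eta,S)$$

has mean one. It dominates $(1-t)^{H(S)}/p$, because $\bar\eta\in\mathcal H$. By Markov's inequality and a union bound, (a) fails with true probability at most $2\Pi^2m^2/z\le K/z$.

Likewise, $L(h^*)/L(\bar\eta)$ has conditional mean one under the rounded labels. So the second inequality in (b) fails for some entry with probability at most $K/z$.

**Step 2: a pooled model.** Draw $m$ independent points. Make each a candidate with probability $N/m$ and a calibration point otherwise, and draw its feature from $Q$ or $P$ accordingly. Give every point a label and a uniform. Conditionally on the features, all memberships, labels and uniforms are independent, and point $i$ is a candidate with odds $\rho(X_i)$.

Conditioning on exactly $N$ candidates recovers the original model, up to indexing. This event has probability at least $1/(m+1)$, since $N$ is a mode of $\mathrm{Binomial}(m,N/m)$. At a total cost of a factor $2(m+1)$, we may therefore bound probabilities in the pooled model, conditionally on the features, with $(\eta,\rho)$ replaced by $(\bar\eta,\bar\rho)$. Under this conditioning, the restrictions of $\bar{\mathcal F}$ and $\bar{\mathcal V}$ are fixed.

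**Step 3: two products with mean-one factors.** Fix $\mu$, $v$, $t$ and an index $j\le m$, and condition on $U_j$. This fixes $\tau$, $g$ and $\mathcal H$. Put $u=\bar\rho g$ and $h^*=\psi_t(\mu,u)$. On the event that $j$ is a candidate, consider

$$
T=\frac{(1-t)^{H(S)}L(\mu)}{L_t(h^*,S)},\qquad
T_h=\frac{L_t(h,S)}{L_t(h^*,S)}\quad(h\in\mathcal H).
$$

We use $T_h$ only when $(\mu,v)=(\bar\eta,\bar\rho)$.

Each is a product with one factor per point. The factor of $j$ is at most $1/(1-\mu(X_j))\le M+2$, because $h^*\le\mu$. The other factors are independent. A point $i\ne j$ is a calibration point, a selected candidate or an unselected candidate with respective probabilities

$$\frac1{1+\bar\rho},\qquad\frac u{1+\bar\rho},\qquad\frac{\bar\rho-u}{1+\bar\rho},$$

evaluated at $X_i$. Its factor therefore has mean

$$
\frac1{1+\bar\rho}\Big[\frac{\mu y}{h^*}+\frac{(1-\mu)(1-y)}{1-h^*}+u\,\frac{1-ty}{1-th^*}+\bar\rho-u\Big]=1,
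$$

by (2). For $T$, this is the mean given $Y_i=y$. For $T_h$, it is the mean with $y=h(X_i)$, after averaging over $Y_i\sim\mathrm{Bernoulli}(\mu(X_i))$.

Thus, for each product, the probability that $j$ is a candidate and the product exceeds $z$ is at most $(M+2)/z$. There are at most $\Pi^2m^2$ products $T$, and at most $2\Pi m^2\le\Pi^2m^2$ products $T_h$. By Step 2, each family has a member exceeding $z$ with probability at most $K/z$ in the original model.

If $w\in\mathcal W$, then $h^*\in\mathcal H$, so $(1-t)^{H(S)}/p\le T$. This proves the remaining case of (a). The bound on all $T_h$ gives the first inequality in (b). ∎

**Proof of Theorem 2.** Apply Lemma 3(a) with $z=mK/\alpha$. With probability at least $1-\alpha/m$, every entry has $B\le H(S)$. On that event, condition on everything except the final subsampling. If a list is returned, step 4 of the algorithm ensures that it has no hit with probability at most $\alpha(1-1/m)$. The two contributions sum to $\alpha$. ∎

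### A.4 Proof of Theorem 3

Throughout, the priorities and the functions $u_\tau,g_\tau,h_\tau$ are computed from $(\mu,v)=(\bar\eta,\bar\rho)$. These are fixed functions, and their restrictions are among those searched by the algorithm. The priorities are almost surely distinct.

**Part (a).** Let $\alpha'=\delta^2\alpha/K^3$. Recall that $h_\tau$ clips $\tau$ to an interval in $[0,1]$. Together with (3), this gives

$$h_\tau\le c\,h_{r(\tau)},\qquad 1-h_\tau\le c\,(1-h_{r(\tau)}).$$

Also, $L(\eta)\le c^nL(\bar\eta)$. Applying Lemma 2 at each of the at most $M+1$ values of $r(\tau)$ yields

$$
\mathbb E\Big[\mathbf 1\{S'\ne\varnothing\}\sup_\tau\frac{L_1(h_\tau,S')}{L(\bar\eta)}\Big]\le2(M+1)\alpha'.
$$

With probability at least $1-\delta/2$, the variable inside this expectation is at most $4(M+1)\alpha'/\delta$. Intersect this event with that of Lemma 3(b) for $z=4K/\delta$. The intersection has probability at least $1-\delta$.

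On the intersection, suppose that $|S'|=k\ge1$. Take the entry with $t=1$ whose index $j$ has the $k$th largest priority. Its set $S$ has $k$ elements, and $h^*=h_\tau$.

By (1), $h_\tau\ge\tau$ on $S$ and $h_\tau\le\tau$ on the other candidates. Hence $S$ minimizes $L_1(h_\tau,\cdot)$ among all sets of size $k$. It follows that

$$
p\le z\,\frac{L_1(h_\tau,S)}{L(\bar\eta)}
\le z\,\frac{L_1(h_\tau,S')}{L(\bar\eta)}
\le\frac{16(M+1)\alpha}{K^2}
<\frac{\alpha}{mK}.
$$

Thus $B\ge1$, the size $k=|S|$ is certified, and $1\le|\hat S|\le k$.

**Part (b).** Choose $\tau$ so that $(1-\tau)^k=(1-2\varepsilon)\alpha$. Write $g=g_\tau$, $h=h_\tau$ and $A=N_0\,\mathbb E_Q[gh]$.

*Step 1: the competitor's success implies $A\ge\varepsilon$.* We have $\bar\eta-h=\bar\rho gh$ and $\rho=N_0w/n_0$. By (3), the total variation distance between the competitor's observations under $\eta$ and under $h$ is at most

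$$
n_0\,\mathbb E_P|\eta-h|\le A+\frac{3(n_0+N_0)}M=A+\frac1{2R}\le A+\varepsilon.
$$

By (1), every set $S'$ with $|S'|\le k$ satisfies

$$
\prod_{j\in S'}\{1-h(X_j)\}\ge(1-\tau)^k\Big\{1-\sum_jg(X_j)h(X_j)\Big\},
$$

where the sum runs over all $N_0$ candidates and has mean $A$. The competitor's validity under $h$ therefore gives

$$
(1-6\varepsilon)\alpha\ge(1-2\varepsilon)\alpha\,(1-2\varepsilon-2A)\ge\alpha(1-4\varepsilon-2A).
$$

Hence $A\ge\varepsilon$.

*Step 2: the larger sample certifies many hits.* In the sample of size $(n,N)$, put $G=\sum_{j\in S_\tau}h(X_j)$. This is a sum of independent $[0,1]$-valued variables, with total mean $RA$. Chebyshev's inequality gives

$$\mathbb P(G<R\varepsilon/2)\le\frac4{R\varepsilon}\le\frac\varepsilon2.$$

Work on the event that $G\ge R\varepsilon/2$ and that Lemma 3(b) holds with $z=4K/\varepsilon$. It has probability at least $1-\varepsilon$.

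Put $\zeta=\varepsilon\alpha$. Since $m\ge R\ge4/\zeta$, there is a grid value $t\in[\zeta/4,\zeta/2]$. The nonempty set $S=S_\tau$ is the set of the entry with this $t$ whose level is $\tau'=\min_{j\in S}\pi_j\ge\tau$. For this entry, Lemma 1 gives $h^*\ge h_{\tau'}\ge h$. Lemma 3(b) then implies $p\le z^2e^{-tG}$.

Let $D=\log(mKz^2/\alpha)$. Since $m\ge16/(\varepsilon^2\alpha)$, we have $D\le\log(m^2K^3)\le59\,d\log m$. The assumption on $R$ gives $G\ge8D/\zeta^2$, and so $D/t\le\zeta G/2$.

Either $B=|S|$, or $(1-t)^B\le e^{D-tG}$. In the second case, the inequality $-\log(1-t)\le t/(1-t)$ gives

$$B\ge(1-t)(G-D/t)\ge(1-\zeta)G.$$

Since $h\ge\tau$ on $S$, both cases yield $B\ge(1-\zeta)\tau|S|>0$.

*Step 3: subsampling.* If $|S|\le k$, then the size $|S|$ is certified because $B\ge1$. Otherwise, convexity of $x\mapsto x^k$ gives

$$
\frac{\binom{|S|-B}{k}}{\binom{|S|}{k}}
\le\Big(1-\frac B{|S|}\Big)^k
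\le\{(1-\zeta)(1-\tau)+\zeta\}^k
\le(1-\tau)^k+\zeta=(1-\varepsilon)\alpha.
$$

Since $m\ge1/\varepsilon$, the size $k$ is certified. ∎

### A.5 Proof of Theorem 4

Let $q$ be a large prime, and let $Q$ be uniform on $\mathcal X=\mathbb F_q^2$. For a polynomial $a$ of degree less than $d$, let $\Gamma_a$ be its graph, so that $Q(\Gamma_a)=1/q$. We use three facts.

- The graphs have VC dimension at most $d$, because any $d$ points of a graph determine it.
- A uniformly random $a$ takes independent uniform values at any $d$ distinct arguments.
- For $\theta\in[0,1]$ and $s,k\ge1$, we have $\theta^s(1-\theta)^k\le\theta^se^{-k\theta}\le(s/k)^s$.

**Part (a).** The instance is $(Q,Q,1)$, and $\mathcal F=\{1\}$. Define

$$
P_a=(1-1/q)\,\mathrm{Unif}(\Gamma_a)+Q/q,\qquad
\mathcal W=\{1\}\cup\{dQ/dP_a:\deg a<d\}.
$$

Each ratio $dQ/dP_a$ takes one value on $\Gamma_a$ and another off it, and these two values do not depend on $a$. The ratios therefore have pseudo-dimension at most $d$. Adding one function raises it by at most one.

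The competitor returns all $N$ candidates if every calibration label is a hit. Under $(Q,Q,h)$, its error is $\theta^d(1-\theta)^N\le(d/N)^d$, where $\theta=\mathbb E_Qh$. It never abstains under $(Q,Q,1)$.

Now draw $a$ uniformly and generate data from $(P_a,Q,\mathbf 1_{\Gamma_a})$. Except with probability at most $d^2/q$, all $d$ calibration points come from the first mixture component and have distinct first coordinates. Their second coordinates are then independent and uniform, and their labels equal one. The observations are thus within total variation distance $d^2/q$ of those under $(Q,Q,1)$.

However, the probability that any candidate is a hit is at most $N/q$. A rule that is valid for all $w\in\mathcal W$ therefore returns a list under $(Q,Q,1)$ with probability at most $\alpha+(d^2+N)/q$. Take $q\ge(d^2+N)/\varepsilon$.

**Part (b).** Let $P=Q$ and $\mathcal F=\{\mathbf 1_{\Gamma_a}:\deg a<d\}$. The number of calibration points in $\Gamma_a$ is binomial with mean $d/2$. By Chebyshev's inequality, it lies in $[d/4,3d/4]$ with probability at least $1-8/d\ge0.95$. The number of candidates in $\Gamma_a$ is binomial with mean $2k$, so it is at least $k$ with probability tending to one as $q\to\infty$.

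The competitor for $a$ checks that $\Gamma_a$ contains at least $k$ candidates and at least $d/4$ calibration points, and that all of these calibration points are hits. If so, it returns the first $k$ candidates in $\Gamma_a$. Under any $h$, given which points lie in $\Gamma_a$, their labels are independent with a common mean $\theta$. The error is therefore at most $\theta^{d/4}(1-\theta)^k\le q^{-d/4}$. This proves the first claim.

For the second claim, draw $a$ uniformly. Call a calibration label vector *regular* if it has $s\le d$ hits, located at distinct points. The labels are irregular with probability at most $8/d+n^2/q^3=8/d+d^2/(4q)$.

Fix all features and the rule's randomness. A given regular vector has probability at most $q^{-s}$ under the mixture over $a$. Under the constant hit probability $h\equiv1/q$, it has probability at least $q^{-s}(1-1/q)^n$. Under this $h$, any list of size at most $k$ has no hit with probability at least $(1-1/q)^k$.

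Since $(1-1/q)^{n+k}\ge e^{-3d}$, every $e^{-4d}$-competitor satisfies

$$
\mathbb E_a\,\mathbb P_a(1\le|S|\le k)\le e^{3d}e^{-4d}+\frac8d+\frac{d^2}{4q}\le0.1
$$

for large $q$. The same bound therefore holds for at least one $a$. ∎
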